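# Linear Convergence of Dykstra's Algorithm with Half-spaces for Smooth Constraints, Given Multipliers and Double Visits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman, Censor, Reich and Zepkowitz-Malachi modified Dykstra's algorithm so that each step projects onto at most two half-spaces. They proved convergence, without a rate, under a Slater condition. We study the same algorithm for orthogonal projections, and for Bregman projections whose generating function satisfies two-sided curvature bounds and has a feasible point inside its domain. In this setting the Slater condition can be omitted.

Our main result concerns constraints which have nonzero, Lipschitz continuous gradients near the solution. If each constraint is visited twice in succession at bounded intervals, then, for every admissible choice of the half-spaces, the convergence is linear if and only if Lagrange multipliers exist. Polynomial rates are obtained for Hölder continuous gradients.

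The second visit cannot be omitted. Under the ordinary cyclic control, two smooth constraints satisfying Slater's condition can produce errors of size $\exp(-\Theta(\sqrt k))$ with subgradient half-spaces, and errors of at least $1/(5\sqrt k)$ infinitely often with other admissible half-spaces.

## 1 Introduction

Dykstra's algorithm [8] computes the projection of a point onto an intersection of closed convex sets by projecting onto one set at a time. Boyle and Dykstra [4] proved that it converges in Hilbert space whenever the intersection is nonempty, and Han [9] interpreted it as dual coordinate ascent. Bauschke and Lewis [3] treated Bregman projections. Pinto and Pischke [17] later gave a quantitative, infinite-dimensional analysis of that version.

Deutsch and Hundal [7] established linear convergence for polyhedra. Wang and Pong [19] obtained linear and sublinear rates for $C^{1,\alpha}$-cone reducible sets, assuming that the relative interiors meet and that the projected point satisfies a genericity condition. Necoara and Fercoq [13] studied linear convergence of a randomized version, and Park [16] recently characterized uniform contraction of the dual objective. These results on Dykstra's algorithm use projections onto the sets themselves.

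Such projections may be expensive, and several methods use half-spaces instead. Iusem and Svaiter [11] proposed one, and proved a linear rate when the constraints are linear. Combettes [6] developed outer approximation methods related to Haugazeau's algorithm. Bregman, Censor, Reich and Zepkowitz-Malachi [5] introduced the $\delta$-SHS algorithm, which leaves the user a wide choice of half-spaces. Their main result [5, Theorem 13] gives convergence under almost cyclic control, provided that some feasible point satisfies all nonaffine constraints strictly.

The closest rate analysis known to us is due to Pang [15]. For subgradient half-spaces he bounded the dual gap by $O(1/k)$ in the case of one set. For a distributed algorithm with several sets he obtained $O(k^{-1/3})$, assuming bounded dual iterates and the existence of a dual solution. His linear rate in [14] concerns sums of smooth functions rather than constraints.

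In this paper we leave the algorithm of [5] unchanged and strengthen its convergence theorem. Under Assumptions (A) and (B) below we prove the following.

- The algorithm converges without the Slater condition (Theorem 8(i)).
- Suppose that the constraints are of class $C^{1,1}$ near the solution, with nonzero gradients, and that the control is, for example, $1,1,2,2,\ldots,m,m,1,1,\ldots$. Then the convergence is linear exactly when Lagrange multipliers exist (Theorem 8(ii)). No strict complementarity, uniqueness of multipliers or boundedness of dual iterates is assumed.
- If the active gradients are also linearly independent, the double visits may come in any order, and the error decreases geometrically in the number of completed sweeps (Theorem 9).
- With single visits in cyclic order, linear convergence can fail (Theorems 10 and 11).

For orthogonal projections, Theorem 8 contains the convergence theorem of [5]. For other Bregman functions our hypotheses on the objective are stronger than those of [5], so we do not cover every case treated there.

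Several ideas are borrowed. The basic dual identities come from [5], and Theorem 8(i) adapts the subsequence argument of Boyle and Dykstra. The use of Hoffman's bound [10] in dual ascent follows Luo and Tseng [12], and Step 5 of our proof modifies the Łojasiewicz finite length argument (see Attouch and Bolte [1]). A second visit generates its half-space at a point already projected onto the stored half-space, a requirement which also appears in [15, Assumption 3.8]. The main new ingredient is the estimate (12), which shows that for smooth sets this point is much closer to the set than the step length suggests.

## 2 δ-Super Half-spaces and Smooth Sets: Definitions and Construction

Throughout, $X$ is a real Hilbert space, and $N_\Omega(y)$ is the normal cone of a closed convex set $\Omega$ at $y$. We fix $0<\nu\le 1$ and write
$$p:=1+\nu .$$
The first definition is an equivalent form of [5, Definition 1].

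**Definition 1 ($\delta$-Super Half-space)** Let $q$ be convex, let $\delta>0$ and let $q(x)>0$. A half-space $\{y\mid\langle t,y\rangle\le\theta\}$ with $\|t\|=1$ is a *$\delta$-super half-space* ($\delta$-SHS) for $q$ at $x$ if it contains $\{y\mid q(y)\le0\}$ and
$$\langle t,x\rangle-\theta\ge\delta q(x).$$

For instance, if $g\in\partial q(x)$ and $0<\|g\|\le1/\delta$, then the *subgradient half-space* $\{y\mid q(x)+\langle g,y-x\rangle\le0\}$ is a $\delta$-SHS.

**Definition 2 ($\nu$-Smooth Set)** A closed convex set $\Omega$ with nonempty interior is *$\nu$-smooth at* $\bar x\in\Omega$ if there are a neighborhood $U$ of $\bar x$ and an $r>0$ such that
$$\sup_{x\in\Omega}\langle t,x-y\rangle\ge r\|t-n\|^{p/\nu}\tag{1}$$
whenever $y\in\Omega\cap U$, $n\in N_\Omega(y)$ and $\|n\|=\|t\|=1$.

The condition is vacuous at interior points. It implies that each boundary point in $U$ has exactly one unit normal. We shall use it in the following form. If $\ell(x)=\langle a,x\rangle-\alpha$ is nonpositive on $\Omega$, then $\sup_{x\in\Omega}\langle a,x-y\rangle\le|\ell(y)|$. Hence, for $y$ and $n$ as in (1),
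$$\big\|a-\|a\|n\big\|\le\|a\|^{1/p}\,\big(|\ell(y)|/r\big)^{\nu/p}.\tag{2}$$

**Example 3** Let $\Omega=\{x\mid q(x)\le0\}$, where $q$ is convex and lower semicontinuous. Suppose that $q(\bar x)=0$, that $\nabla q$ is $\nu$-Hölder continuous near $\bar x$, and that $\nabla q(\bar x)\ne0$. Then $\Omega$ is $\nu$-smooth at $\bar x$.

Indeed, at a boundary point $y$ near $\bar x$ the unit normal is $n=\nabla q(y)/\|\nabla q(y)\|$. Given a unit vector $t\ne n$, put $\omega=\|t-n\|$ and $x=y+c\,\omega^{1/\nu}(t-n)/\omega$. We have $\langle t,t-n\rangle=-\langle n,t-n\rangle=\omega^2/2$. If $H$ is the Hölder constant, then
$$q(x)\le\Big(-\frac c2\|\nabla q(y)\|+Hc^{p}\Big)\omega^{p/\nu}\le0$$
for a small $c>0$ independent of $y$ and $t$. Since $\langle t,x-y\rangle=(c/2)\omega^{p/\nu}$, this proves (1).

There is also a point $\hat y$ with $q(\hat y)<0$. Convexity along the segment from $x\notin\Omega$ to $\hat y$ gives
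$$\operatorname{dist}(x,\Omega)\le \|x-\hat y\|\,q(x)/|q(\hat y)|.$$

## 3 The δ-SHS Algorithm

The problem to be solved is
$$\min\{f(x)\mid x\in Q\},\qquad Q=\bigcap_{i=1}^mQ_i,\qquad Q_i=\{x\mid q_i(x)\le0\}.\tag{3}$$
Here $f$ is a proper, closed, convex function. We write $Z=\operatorname{int}(\operatorname{dom}f)$ and
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Two assumptions are in force throughout.

- **Assumption (A).** The functions $q_i:X\to(-\infty,+\infty]$ are convex, lower semicontinuous and finite at the iterates, and $Q\cap Z\neq\emptyset$.
- **Assumption (B).** One of the following holds. Either $X$ is finite-dimensional, $f$ is a co-finite Legendre function, and $\nabla f$ is locally Lipschitz and locally strongly monotone on $Z$; or $Z=X$ and $\nabla f$ is Lipschitz and strongly monotone on $X$.

Assumption (B) covers $\frac12\|x-x^0\|^2$ in any Hilbert space. In finite dimensions it covers every co-finite Legendre function with a continuous positive definite Hessian on $Z$, such as the negative entropy.

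Under (B), the map $\nabla f:Z\to X$ is a homeomorphism. Moreover, if $z\in Z$ and a closed convex set $\Omega$ meets $Z$, then $D_f(\cdot,z)$ has a unique minimizer $x=P^f_\Omega(z)$ on $\Omega$. It lies in $Z$ and satisfies
$$\langle\nabla f(z)-\nabla f(x),y-x\rangle\le0\quad\text{for all }y\in\Omega.\tag{4}$$
For the first alternative in (B) see [18, Theorem 26.5] and [2, Section 3]; for the second these facts are standard. Let $x^0$ satisfy $\nabla f(x^0)=0$. Then (3) has the unique solution $x^*=P_Q^f(x^0)\in Z$.

The rate estimates need one more assumption.

- **Assumption (S$_\nu$).** Each $Q_i$ is $\nu$-smooth at $x^*$. On every bounded set, $\operatorname{dist}(\cdot,Q_i)$ is at most a constant multiple of $\max\{q_i,0\}$.

By Example 3, this holds if all the $q_i$ are continuous at $x^*$ and those which vanish there have nonzero, $\nu$-Hölder continuous gradients near $x^*$.

**Algorithm 4** ([5, Algorithm 8])

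**1. Data.** At step $k$ we have a point $x^k\in Z$ and affine functions $\ell_i^k(x)=\langle a_i^k,x\rangle-\alpha_i^k$, $1\le i\le m$. Put $L_i^k=\{x\mid\ell_i^k(x)\le0\}$.

**2. Initialization.** Fix $\delta>0$, start at $x^0$, and set $\ell_i^0=0$ for all $i$.

**3. Iterative step.**

3.1. Take the control index $i=i(k)$ and solve $\nabla f(z^k)=\nabla f(x^k)+a_i^k$.

3.2. If $q_i(x^k)\le0$, let $S_k=X$. Otherwise let $S_k$ be any $\delta$-SHS for $q_i$ at $x^k$.

3.3. Set
$$x^{k+1}=P^f_{L_i^k\cap S_k}(z^k),\qquad a_i^{k+1}=\nabla f(z^k)-\nabla f(x^{k+1}),\qquad\alpha_i^{k+1}=\langle a_i^{k+1},x^{k+1}\rangle.$$

3.4. Leave the other affine functions unchanged.

By the Karush-Kuhn-Tucker conditions for the projection, Step 3.3 agrees with formulas (22), (23), (26) and (27) of [5].

**Definition 5 (Controls)** Step $k$ is a *visit* to $i(k)$. It is a *second visit* if $k\ge1$ and $i(k)=i(k-1)$. The control is *almost cyclic* if, for some $T$, any $T$ consecutive steps include a visit to every index. It is *doubly almost cyclic* if, for some $T$, any $T$ consecutive steps include a second visit to every index.

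The next two lemmas hold for every control. Define
$$\varphi_k=f(x^k)+\sum_i\ell_i^k(x^k),\quad G_k=f(x^*)-\varphi_k,\quad\Delta_k=G_k-G_{k+1},\quad d_k=\|x^{k+1}-x^k\|.$$

**Lemma 6** *For all $k$ and $i$, the function $\ell_i^k$ is nonpositive on $Q_i$. Furthermore,*
$$\nabla f(x^k)+\sum_ia_i^k=0,\qquad\ell_{i(k)}^{k+1}(x^{k+1})=0,\tag{5}$$
$$f(y)+\sum_i\ell_i^k(y)=\varphi_k+D_f(y,x^k)\quad\text{for all }y\in\operatorname{dom}f,\tag{6}$$
$$G_k=D_f(x^*,x^k)+\sum_i|\ell_i^k(x^*)|,\qquad\Delta_k=D_f(x^{k+1},x^k)+|\ell_{i(k)}^k(x^{k+1})|.\tag{7}$$

**Proof.** If $Q_i\subseteq L_i^k$ for $i=i(k)$, then $Q_i\subseteq L_i^k\cap S_k$, and (4) shows that $\ell_i^{k+1}\le0$ on $Q_i$. The first assertion follows by induction. So does (5), because
$$a_{i(k)}^{k+1}-a_{i(k)}^k=\nabla f(x^k)-\nabla f(x^{k+1}).$$
By (5), the affine function $\sum_i\ell_i^k$ has gradient $-\nabla f(x^k)$, which gives (6). To obtain (7), take $y=x^*$ and $y=x^{k+1}$ in (6), and use (5) and $x^{k+1}\in L_{i(k)}^k$. ∎

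**Lemma 7** *The sequence $\{x^k\}$ is bounded, and there are $\mu,\Lambda>0$ such that*
$$D_f(y,x)\ge\mu\|y-x\|^2,\qquad\|\nabla f(y)-\nabla f(x)\|\le\Lambda\|y-x\|\tag{8}$$
*for all $x,y\in\{x^*,x^0,x^1,\ldots\}$. Consequently, with $A_k:=1+\sum_{j<k}d_j$,*
$$\mu\|x^k-x^*\|^2\le G_k,\qquad\mu d_k^2\le\Delta_k,\qquad\|a_i^{k+1}-a_i^k\|\le\Lambda d_k,\qquad\|a_i^k\|\le\Lambda A_k.\tag{9}$$

**Proof.** By (7), $\{G_k\}$ is nonnegative and nonincreasing. Thus all the points in question lie in $K=\{x\in Z\mid D_f(x^*,x)\le G_0\}$. Under the second alternative in (B), inequality (8) and the boundedness of $K$ are immediate.

Under the first alternative, write
$$D_f(x^*,x)=f(x^*)+f^*(\nabla f(x))-\langle\nabla f(x),x^*\rangle.$$
Since $x^*\in Z$, the function $f^*-\langle\cdot,x^*\rangle$ has compact level sets [18, Corollary 14.2.2]. Hence $K$ and its convex hull are compact subsets of $Z$. The local constants in (B) can be chosen uniformly on this hull, and subdividing segments gives (8).

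Finally, (9) follows from (7), (8) and the update formula for $a_i^k$. ∎

## 4 Convergence of Algorithm 4

Below, $C$ and $c$ denote positive constants which may change from line to line. They may depend on the problem and on the run of the algorithm, but not on the iteration number.

### 4.1 The Convergence Theorem

**Theorem 8** *Let Assumptions (A) and (B) hold, and let $\{x^k\}$ be generated by Algorithm 4 with any choice of the $\delta$-super half-spaces.*

*(i) If the control is almost cyclic, then $\|x^k-x^*\|\to0$ and $\varphi_k\to f(x^*)$.*

*(ii) If (S$_\nu$) holds and the control is doubly almost cyclic, then the following are equivalent:*

- *(a) Lagrange multipliers exist, that is, $-\nabla f(x^*)\in\sum_iN_{Q_i}(x^*)$;*
- *(b) $\sum_k\|x^{k+1}-x^k\|<\infty$;*
- *(c) each sequence $\{a_i^k\}_{k\ge0}$ converges.*

*When these conditions hold, there are $C>0$ and $0<\gamma<1$ such that, for all $k\ge1$,*
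$$\mu\|x^k-x^*\|^2\le f(x^*)-\varphi_k\le\begin{cases}C\gamma^k,&\nu=1,\\ Ck^{-(1+\nu)/(1-\nu)},&0<\nu<1.\end{cases}\tag{10}$$

In the setting of (ii), failure of (a) forces $\sum_k\|x^k-x^*\|=\infty$. Thus, for $\nu=1$, condition (a) is necessary and sufficient for linear convergence. For constraints as in Example 3, it is the usual Karush-Kuhn-Tucker condition, and it follows from Slater's condition.

**Proof.** There are five steps. Step 1 proves (i). Step 2 estimates the infeasibility at a second visit. Step 3 bounds the distance from the vectors $a_i^k$ to the set of multipliers. Step 4 combines these bounds to compare $G_k$ with its decrease. Step 5 shows that $\{A_k\}$ is bounded and completes the proof of (ii).

**Step 1:** By (9), $\sum_kd_k^2<\infty$. Hence $A_k\le C\sqrt k$ for $k\ge1$, and the numbers $W_k=\sum_{j=k-T}^{k-1}d_j$ are square summable. Since $\sum1/k$ diverges, $\liminf_kA_kW_k=0$. Choose a subsequence along which $A_kW_k\to0$ and $x^k$ converges weakly to some $\bar x$.

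Fix $i$. If $j\in[k-T,k-1]$ is a visit to $i$, then $x^{j+1}\in S_j$ gives $q_i(x^j)\le d_j/\delta$. Also $\|x^j-x^k\|\le W_k\to0$. Weak lower semicontinuity yields $q_i(\bar x)\le0$, so $\bar x\in Q$.

If $j$ is the last visit to $i$ before step $k$, then $\ell_i^k=\ell_i^{j+1}$. By (5) and (9),
$$|\ell_i^k(x^k)|=|\langle a_i^k,x^k-x^{j+1}\rangle|\le\Lambda A_kW_k\to0 .$$
Therefore, along the subsequence,
$$f(x^*)\le f(\bar x)\le\liminf f(x^k)=\lim\varphi_k\le f(x^*).$$
As $\{G_k\}$ is monotone, it tends to zero, and (9) proves (i).

**Step 2:** Assume (S$_\nu$). Consider a step $j$, and put $i=i(j)$ and $\rho=\operatorname{dist}(x^j,Q_i)$. If $\rho>0$ and $t$ is the unit outer normal of $S_j$, then Definition 1 and (S$_\nu$) give
$$c\rho\le\delta q_i(x^j)\le\langle t,x^j-x^{j+1}\rangle\le d_j.\tag{11}$$
In particular, $\rho\le Cd_j$ at every step. We claim that, if $j$ is a second visit and is sufficiently large, then
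$$\|a_i^j\|\,\rho\le C\big(\|a_i^j\|\,d_j^{\,p}+\Delta_j\big).\tag{12}$$

We may suppose that $\rho>0$ and $a_i^j\ne0$. Let $y$ be the nearest point of $Q_i$ to $x^j$, and put
$$n=(x^j-y)/\rho,\qquad u=a_i^j/\|a_i^j\|.$$
Since $\|y-x^*\|\le\|x^j-x^*\|\to0$, inequality (1) is available at $y$.

Because $j$ is a second visit, (5) gives $\ell_i^j(x^j)=0$. Thus every $x\in Q_i$ satisfies both
$$\langle u,x-y\rangle\le\langle u,x^j-y\rangle\le\rho\qquad\text{and}\qquad\langle t,x-y\rangle\le\langle t,x^j-y\rangle\le\rho.$$
By (1), both $u$ and $t$ are within $(\rho/r)^{\nu/p}$ of $n$. Moreover, by (7),
$$\langle a_i^j,x^j-x^{j+1}\rangle=-\ell_i^j(x^{j+1})\le\Delta_j .$$
Writing $t=(t-u)+u$ in (11), we obtain
$$c\rho\le2(\rho/r)^{\nu/p}d_j+\Delta_j/\|a_i^j\|.$$
One of the two terms on the right is at least $c\rho/2$. Since $1-\nu/p=1/p$, either $\rho\le Cd_j^{\,p}$ or $\|a_i^j\|\rho\le C\Delta_j$. This proves (12).

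**Step 3:** Assume also (a). We show that, for every $k$, there are $b_i\in N_{Q_i}(x^*)$ with
$$\sum_ib_i=-\nabla f(x^*),\qquad B_k:=\sum_i\|b_i-a_i^k\|\le CA_k^{1/p}G_k^{\nu/p}.\tag{13}$$

Let $n_i$ be the unit normal of $Q_i$ at $x^*$ if $x^*$ is a boundary point of $Q_i$, and let $n_i=0$ otherwise. In both cases $N_{Q_i}(x^*)=\{\tau n_i\mid\tau\ge0\}$. With $\lambda_i=\|a_i^k\|$ we have
$$\|a_i^k-\lambda_in_i\|\le CA_k^{1/p}G_k^{\nu/p}.\tag{14}$$
At a boundary point this follows from (2), (7) and (9). If instead $Q_i$ contains the ball of radius $\varepsilon$ about $x^*$, it follows from $\varepsilon\|a_i^k\|\le|\ell_i^k(x^*)|\le G_k\le G_0$.

Since $\nu/p\le1/2$, relations (5), (8), (9) and (14) give
$$\Big\|\nabla f(x^*)+\sum_i\lambda_in_i\Big\|\le\Lambda\|x^k-x^*\|+\sum_i\|a_i^k-\lambda_in_i\|\le CA_k^{1/p}G_k^{\nu/p}.$$
By (a), the linear system
$$\tau\ge0,\qquad\nabla f(x^*)+\sum_i\tau_in_i=0$$
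is consistent. It is a system in the finite-dimensional span of the $n_i$, and it does not depend on $k$. Hoffman's bound [10] states that the distance from any $\lambda\ge0$ to its solution set is at most a fixed multiple of $\|\nabla f(x^*)+\sum_i\lambda_in_i\|$. Take the nearest solution $\tau$ and put $b_i=\tau_in_i$. Together with (14), this gives (13).

**Step 4:** Let $k$ be large and put $E=G_k-G_{k+T}$. We prove that
$$G_k\le CA_kE^{p/2}.\tag{15}$$
For each $i$, choose a second visit $h_i\in[k,k+T-1]$ to $i$, and put $y_i=x^{h_i}$. Then
$$\Delta_{h_i}\le E,\qquad\|y_i-x^k\|+\|a_i^{h_i}-a_i^k\|\le C\sqrt E,\qquad-\ell_i^k(y_i)\le CE.\tag{16}$$
The first inequality is clear. The second follows from (9) and $\sum_{j=k}^{k+T-1}d_j\le\sqrt{TE/\mu}$. For the third, note that every visit $j\in[k,h_i-1]$ to $i$ satisfies
$$\ell_i^{j+1}(y_i)-\ell_i^j(y_i)=-\ell_i^j(x^{j+1})+\langle a_i^{j+1}-a_i^j,y_i-x^{j+1}\rangle\le\Delta_j+Cd_j\sqrt E.$$
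Now sum over these visits and use $\ell_i^{h_i}(y_i)=0$.

The rest of this step uses the control only through (16). By (5) and (13),
$$D_f(x^*,x^k)\le\langle\nabla f(x^k)-\nabla f(x^*),x^k-x^*\rangle=\sum_i\langle b_i-a_i^k,x^k-x^*\rangle.$$
Substituting this in (7) and rearranging each summand, we get
$$G_k\le\sum_i\Big(\langle b_i-a_i^k,x^k-y_i\rangle+\langle b_i,y_i-x^*\rangle-\ell_i^k(y_i)\Big).\tag{17}$$
Let $\rho_i=\operatorname{dist}(y_i,Q_i)$. Since $b_i\in N_{Q_i}(x^*)$, relations (9), (11), (12) and (16) yield
$$\langle b_i,y_i-x^*\rangle\le\|b_i\|\rho_i\le(B_k+C\sqrt E)\rho_i+\|a_i^{h_i}\|\rho_i\le C\big(B_k\sqrt E+E+A_kE^{p/2}\big).$$
The other two terms in (17) are at most $C(B_k\sqrt E+E)$. Using (13), $A_k\ge1$ and $E\le CE^{p/2}$, we arrive at
$$G_k\le C\big(A_k^{1/p}G_k^{\nu/p}\sqrt E+A_kE^{p/2}\big).$$
Whichever term on the right is larger, (15) follows.

**Step 5:** Continue to assume (a). If some $G_k$ vanishes, the sequence is constant from then on, so (b) and (10) hold. Otherwise fix a large $k_0$ and write
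$$g_s=G_{k_0+sT},\qquad M_s=A_{k_0+sT},\qquad E_s=g_s-g_{s+1}.$$
By (15), $\sqrt{E_s}\ge c(g_s/M_s)^{1/p}$. Therefore
$$M_{s+1}-M_s\le C\sqrt{E_s}\le CM_s^{1/p}g_s^{-1/p}E_s\le CM_s^{1/p}\big(g_s^{\nu/p}-g_{s+1}^{\nu/p}\big),$$
where the last inequality uses the concavity of $g\mapsto g^{\nu/p}$. As $\{M_s\}$ is nondecreasing, summation gives
$$M_s\le M_0+CM_s^{1/p}g_0^{\nu/p}.$$
Since $p>1$, the sequence $\{M_s\}$ is bounded. This is (b).

Now (15) becomes $g_s-g_{s+1}\ge cg_s^{2/p}$. For $\nu=1$, this says that $g_s$ decreases geometrically. For $\nu<1$, put $\beta=2/p-1=(1-\nu)/(1+\nu)$. By convexity,
$$g_{s+1}^{-\beta}-g_s^{-\beta}\ge\beta g_s^{-\beta-1}(g_s-g_{s+1})\ge\beta c,$$
so $g_s\le Cs^{-1/\beta}$. Monotonicity of $\{G_k\}$ gives (10).

By (9), (b) implies (c). Finally, assume (c) and let $a_i=\lim_ka_i^k$. For $x\in Q_i$ and every visit $k$ to $i$, we have $\langle a_i^{k+1},x-x^{k+1}\rangle\le0$. By (i), it follows that $a_i\in N_{Q_i}(x^*)$. Passing to the limit in (5) gives (a). ∎

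### 4.2 Double Visits in Arbitrary Order

When the normals at the solution are independent, no bound on the time between visits is needed.

**Theorem 9** *Let (A), (B) and (S$_1$) hold, and suppose that the unit normals $n_i$ of those $Q_i$ which have $x^*$ on their boundary are linearly independent. Suppose that $i(2j)=i(2j+1)$ for all $j$. Let $0=k_0<k_1<\cdots$ be even integers such that every index is visited in each interval $[k_s,k_{s+1}-1]$. Then, for every sequence generated by Algorithm 4, there are $C>0$ and $0<\gamma<1$ such that*
$$\|x^k-x^*\|\le C\gamma^s\quad\text{for all }s\ge0\text{ and }k\ge k_s.$$

**Proof.** We first bound the vectors $a_i^k$, then prove convergence, and finally verify (16).

**Step 1:** For $\nu=1$, the right-hand side of (1) is $2r(1-\langle t,n\rangle)$. Comparing support functions, we see that each $Q_i$ with $x^*$ on its boundary contains the ball of radius $2r$ about $x^*-2rn_i$.

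By independence, there is a vector $e$ with $\langle n_i,e\rangle=-1$ for all these $i$. For small $\tau>0$, the point $\bar y=x^*+\tau e$ then lies in $Z\cap\operatorname{int}Q$. If $Q$ contains the ball of radius $\varepsilon$ about $\bar y$, then (6) gives
$$\varepsilon\sum_i\|a_i^k\|\le-\sum_i\ell_i^k(\bar y)\le f(\bar y)-\varphi_0 .$$
So the $a_i^k$ are bounded.

**Step 2:** Put $k=k_s$ and $E=G_{k_s}-G_{k_{s+1}}$, so that $E\to0$ as $s\to\infty$. For each $s$, relabel the sets so that their first visits in the interval occur at steps $k=j_1<\cdots<j_m$. Then $h_i=j_i+1$ is a second visit to $i$.

Let $y_i=x^{h_i}$, let $w_i$ be the nearest point of $Q_i$ to $y_i$, and put
$$\rho_i=\|y_i-w_i\|,\qquad R_i=\|x^{j_i}-x^k\|.$$
Since $\ell_i^{j_i}=\ell_i^k$, relations (7), (9) and (11) give
$$|\ell_i^k(y_i)|\le E,\qquad\|y_i-x^{j_i}\|+\|a_i^{h_i}-a_i^k\|+\rho_i\le C\sqrt E,\qquad|\ell_i^k(w_i)|\le E+\|a_i^k\|\rho_i.\tag{18}$$

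Fix $l<m$, and put $j=j_{l+1}$ and $V=\sum_{i\le l}\|a_i^j-a_i^k\|$. Only the functions with $i\le l$ change between steps $k$ and $j$. Since $\varphi_j\ge\varphi_k$, identity (6) at $y=x^k$ gives
$$D_f(x^k,x^j)\le\sum_{i\le l}(\ell_i^j-\ell_i^k)(x^k).$$
Expanding the $i$-th term about $w_i$, we obtain
$$\mu R_{l+1}^2+\sum_{i\le l}|\ell_i^j(w_i)|\le\sum_{i\le l}|\ell_i^k(w_i)|+V\Big(\max_{i\le l}R_i+C\sqrt E\Big).\tag{19}$$

Here $R_1=0$ and $V$ is bounded. By (18), (19) and induction on $l$, every $R_l$ tends to zero as $s\to\infty$. Thus $\operatorname{dist}(x^k,Q_i)\to0$ and $\ell_i^k(x^k)\to0$ along $k=k_s$. The concluding argument in Step 1 of Theorem 8 now shows that the whole sequence converges to $x^*$. In particular, (12) is available.

**Step 3:** Let $s$ be large. By (12) and (18), $|\ell_i^k(w_i)|\le CE$.

Each $\ell_i^j$ vanishes at the iterate following the last visit to $i$, and that iterate tends to $x^*$ as $j\to\infty$. Hence $|\ell_i^j(x^*)|\le o(1)\|a_i^j\|$. If $x^*\in\operatorname{int}Q_i$, this forces $a_i^j=0$ for large $j$. Otherwise, (2) shows that the directions of the nonzero $a_i^j$ tend to $n_i$. For the same reason, unit normals of $Q_i$ at points tending to $x^*$ tend to $n_i$.

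Return to $j=j_{l+1}$. For each $i\le l$ with $x^*\in\operatorname{bd}Q_i$, there are a real $\tau_i$ and a unit vector $u_i$, tending to $n_i$ as $s\to\infty$, such that
$$\|a_i^j-a_i^k-\tau_iu_i\|^2\le C\big(|\ell_i^j(w_i)|+E\big).\tag{20}$$
To see this, distinguish two cases.

- If $w_i\in\operatorname{bd}Q_i$, let $u_i$ be the unit normal at $w_i$, and apply (2) to $\ell_i^j$ and to $\ell_i^k$.
- If $w_i\in\operatorname{int}Q_i$, then $y_i=w_i$, and $\ell_i^{h_i}$ attains its maximum over $Q_i$ at this interior point. Thus $a_i^{h_i}=0$, and $\|a_i^k\|\le C\sqrt E$ by (18). Let $u_i$ be the direction of $a_i^j$, or $n_i$ if $a_i^j=0$.

Linear independence gives $\sum|\tau_i|\le C\|\sum\tau_iu_i\|$ for large $s$. By (5) and (8), we also have $\|\sum_{i\le l}(a_i^j-a_i^k)\|\le\Lambda R_{l+1}$. If $R_1,\ldots,R_l\le C\sqrt E$, then (19) and (20) therefore imply
$$V^2\le C\Big(R_{l+1}^2+\sum_{i\le l}|\ell_i^j(w_i)|+E\Big)\le C\big(E+V\sqrt E\big).$$
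Hence $V\le C\sqrt E$, and then $R_{l+1}\le C\sqrt E$ by (19). By induction, this bound holds for all the $R_i$.

Together with (18), this proves (16). Condition (a) holds by the normal cone sum rule, because $\operatorname{int}Q\ne\emptyset$. In Steps 3 and 4 of Theorem 8, the number $A_k$ served only to bound $\|a_i^k\|$, so it can now be replaced by a constant. Those steps give
$$G_{k_s}\le C(G_{k_s}-G_{k_{s+1}})$$
for large $s$, and the theorem follows from (9). ∎

## 5 Particular Cases

We first describe two variants covered by the proof of Theorem 8. We then show that its rates can fail under the ordinary cyclic control.

### 5.1 Two Choices for the First Visit

Lemmas 6 and 7 remain valid if $L_i^k\cap S_k$ is replaced by any closed convex set between $Q_i$ and $L_i^k$. For a doubly almost cyclic control, the proof of Theorem 8 needs the $\delta$-SHS only at second visits. This has two consequences.

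First, under the control $1,1,\ldots,m,m,\ldots$, the first visit of each pair may simply project $z^k$ onto the stored half-space $L_i^k$. A cycle then needs one value and at most one subgradient of each $q_i$, as in the ordinary cyclic method. The additional cost is one half-space projection per constraint.

Second, the first visit may project onto $Q_i$ itself, in which case the second visit changes nothing. Thus Theorem 8(ii) also applies to the classical Dykstra algorithm under almost cyclic control. For smooth sets, this gives linear convergence with the relative interior and genericity assumptions of [19] replaced by the necessary condition (a). The results of [19] also cover nonsmooth sets, which our rates do not.

### 5.2 Single Visits with Subgradient Half-spaces

Write the points of $R^3$ as $x=(u,w,v)$. Let $\varepsilon=1/10$, and let $n=(\frac12,\omega,\varepsilon)$ be the unit vector with $\omega>0$. Put
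$$q_1(x)=v+\tfrac12u^2,\qquad q_2(x)=\langle n,x\rangle,\qquad x^0=(0,0,\tfrac14)+\eta n,\qquad f(x)=\tfrac12\|x-x^0\|^2,$$
where $\eta>0$. Then $x^*=0$, the two gradients at $x^*$ are independent, and the multipliers $1/4$ and $\eta$ are positive. By Theorem 8, the control $1,1,2,2,\ldots$ gives linear convergence.

**Theorem 10** *Let $\eta>0$ be sufficiently small. Apply Algorithm 4 to this problem with subgradient half-spaces and the control $1,2,1,2,\ldots$. Then there are $c,C>0$ such that*
$$e^{-C\sqrt k}\le\|x^k-x^*\|\le e^{-c\sqrt k}\quad\text{for all large }k.$$

**Proof.** The subgradient half-space for $q_2$ is $Q_2$. The one for $q_1$, at a point with first coordinate $\theta$, is $\{g_\theta\le0\}$, where
$$g_\theta(x)=v+\theta u-\tfrac12\theta^2=q_1(x)-\tfrac12(u-\theta)^2.\tag{21}$$

Put $c_0=\eta$ and $\theta_1=\eta/2$. We show by induction that, in cycle $s\ge1$, the point $x^{2s-1}$ is the projection of $(0,0,\frac14)+c_{s-1}n$ onto a plane $g_{\theta_s}=0$, and $x^{2s}$ is the projection of $x^{2s-1}$ onto the plane $q_2=0$. Here
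$$x^{2s}=(0,0,\tfrac14)-\lambda_s(\theta_s,0,1)+c_sn,\qquad0<|\theta_s|\le\eta/2,\qquad|c_{s-1}|\le2|\theta_s|,\tag{22}$$
and the stored functions after the cycle are $\lambda_sg_{\theta_s}$ and $(\eta-c_s)q_2$.

Assume the inequalities in (22), which hold for $s=1$. Write $\theta=\theta_s$, and let $u_s$ be the first coordinate of $x^{2s}$. The two projections onto planes give
$$\lambda_s=\frac{\frac14+\varepsilon c_{s-1}+\frac12\theta c_{s-1}-\frac12\theta^2}{1+\theta^2},\qquad c_s=\tfrac12\lambda_s\theta+\varepsilon(\lambda_s-\tfrac14).$$
Hence, with absolute constants in the error terms,
$$\begin{aligned}\lambda_s&=\tfrac14+\varepsilon c_{s-1}+O(\theta^2),&c_s&=\tfrac18\theta+\varepsilon^2c_{s-1}+O(\theta^2),\\ u_s&=-\tfrac3{16}\theta+\tfrac12\varepsilon^2c_{s-1}+O(\theta^2),\qquad&q_1(x^{2s})&=\varepsilon(c_s-c_{s-1})+O(\theta^2).\end{aligned}\tag{23}$$
For small $\eta$, it follows that
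$$0<\lambda_s<\tfrac12,\qquad\tfrac1{10}\le c_s/\theta_s\le\tfrac3{20},\qquad\tfrac16\le-u_s/\theta_s\le\tfrac15.\tag{24}$$
In particular, $\lambda_s$ and $\eta-c_s$ are positive. So the two points are also the projections of the corresponding $z^k$ onto the half-spaces. In the first cycle both half-spaces are indeed generated, since $q_1(x^0)>0$ and $q_2(x^1)=\eta-c_1>0$.

If $x^{2s}\in Q_1$, the next cycle uses $\theta_{s+1}=\theta_s$. Otherwise it generates a new half-space with $\theta_{s+1}=u_s$. In both cases (24) gives the inequalities in (22) for $s+1$.

It remains to check that, in the second case, the projection onto the new half-space lies in the old one. Its first coordinate is $u=\theta_{s+1}+\lambda_s\theta_s-\lambda_{s+1}\theta_{s+1}$. Since $\theta_s$ and $\theta_{s+1}$ have opposite signs,
$$|u-\theta_{s+1}|\le\tfrac12|\theta_s-\theta_{s+1}|\le|u-\theta_s|.$$
By (21), $g_{\theta_s}\le g_{\theta_{s+1}}=0$ at this point. The induction is complete.

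We now estimate how long a value $\theta$ remains in use. Suppose that it first occurs as $\theta_{s+1}$, with $s\ge1$. Then $-2\le c_s/\theta\le0$. As long as $\theta_{s+j}=\theta$, iterating (23) gives
$$q_1(x^{2(s+j)})=\beta\,\varepsilon^{2j-1}\theta+O(\theta^2),\qquad\beta=\tfrac18-(1-\varepsilon^2)\frac{c_s}{\theta}\ge\tfrac18.$$
The error term is uniform in $j$, because the individual errors are summed with geometric weights. If $\theta<0$, these points lie in $Q_1$ while $\varepsilon^{2j}\ge C|\theta|$. Thus a negative value remains in use for at least $c\log(1/|\theta|)$ cycles.

On the other hand, (21) and (24) give
$$q_1(x^{2(s+j)})\ge g_\theta(x^{2(s+j)})+\theta^2/2.$$
While $\theta$ is unchanged, the iteration consists of alternating projections between two fixed planes. Each cycle multiplies $g_\theta$ by the squared cosine of their angle, which is less than $1/2$. Hence every value is replaced after at most $C\log(1/|\theta|)$ cycles.

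By (24), successive values alternate in sign, and the $N$-th value satisfies $cN\le\log(1/|\theta|)\le CN$. For large $N$, the first $N$ values therefore occupy between $cN^2$ and $CN^2$ cycles. So $\log(1/|\theta_s|)$ has exact order $\sqrt s$.

Finally, $x^{2s}$ and $x^{2s+1}$ both have second coordinate $\omega c_s$, and their other coordinates are $O(|\theta_s|)$. By (24), their norms have exact order $|\theta_s|$. ∎

### 5.3 Single Visits with Other Supporting Half-spaces

Other admissible half-spaces can make the cyclic method much slower. In $R^2$, let
$$q_1(u,v)=v+\tfrac12\max\{u,0\}^2,\qquad q_2(u,v)=v+\tfrac12\min\{u,0\}^2,$$
and let $f(x)=\frac12\|x-x^0\|^2$ with $x^0=(0,1)$. Then $x^*=0$, and both (S$_1$) and Slater's condition hold. Every run with the control $1,1,2,2,\ldots$ therefore converges linearly.

**Theorem 11** *For this problem, with $\delta=1/2$ and the control $1,2,1,2,\ldots$, the $\delta$-super half-spaces can be chosen to support the respective sets in such a way that*
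$$\|x^k-x^*\|\ge\frac1{5\sqrt k}\quad\text{for infinitely many }k.$$

**Proof.** The half-plane $H(\theta)=\{v+\theta u\le\theta^2/2\}$ supports $Q_1$ if $\theta\ge0$, and supports $Q_2$ if $\theta\le0$. Call $\theta$ *regular* if $0<|\theta|<1/10$ and none of the numbers
$$\lambda_j=\tfrac32(1+\theta^2)^{-j}-\tfrac12,\qquad j\ge1,$$
is zero. The last requirement excludes only countably many values. At the first step use $H(\theta)$ with a regular $\theta>0$; this is a $\frac12$-SHS at $x^0$.

We construct the run in stages. At the start of a stage, the iterate is the projection of $x^0$ onto $L_1=H(\theta)$, where $\theta>0$ is regular. Also $a_1=\lambda_1(\theta,1)$, $a_2=0$, and the next index is $2$. Throughout the stage we use a single half-plane $H(\theta')$ at the visits to $Q_2$.

First consider $\theta'=0$. Suppose that a visit to $Q_1$ has produced $a_1=\lambda(\theta,1)$ with $0<\lambda<1$. The iterate is then
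$$x=\big(-\lambda\theta,\ \theta^2(\lambda+\tfrac12)\big),\qquad\text{with}\qquad q_2(x)=\tfrac12\theta^2(1+\lambda)^2>0.$$
Its distance to $H(0)$ is at least $\frac34q_2(x)$, so $H(0)$ is admissible. The visit to $Q_2$ produces $(-\lambda\theta,0)\in Q_1$. The next visit to $Q_1$ therefore generates no new half-space, and it replaces $\lambda$ by
$$\max\Big\{0,\ \frac{\lambda-\theta^2/2}{1+\theta^2}\Big\}.$$
Thus $\lambda$ runs through the positive terms of $\{\lambda_j\}$. At the first $j$ with $\lambda_j<0$, we get $a_1=0$ and $x=(0,\lambda_{j-1})$. The distance from this point to $H(0)$ equals $q_2(x)>0$. One more visit to $Q_2$ projects $x^0$ onto $H(\theta')$ and ends the stage.

Now take instead a regular $\theta'<0$ sufficiently close to zero. The stage has finitely many steps, and the projections depend continuously on $\theta'$. Hence the multipliers keep their pattern of positive and zero values, and $H(\theta')$ is a $\frac12$-SHS at each visit to $Q_2$. The points tested against $Q_1$ lie on the boundary of $H(\theta')$ and satisfy $u<\theta'/2$. They have $v=\theta'(\theta'/2-u)<0$, so they still belong to $Q_1$.

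The stage now ends with $a_1=0$ and $L_2=H(\theta')$, at the projection of $x^0$ onto $H(\theta')$. This is the mirror image of its initial situation, with $|\theta'|$ in place of $\theta$. The construction can therefore be repeated indefinitely.

In a given stage, let $j=\lfloor1/(2\theta^2)\rfloor$. Then $\lambda_j\ge\frac32e^{-1/2}-\frac12>\frac25$. If $\theta'$ is small enough, the corresponding iterate $x^k$ has first coordinate of absolute value at least $|\theta|/3$. Its index satisfies $k\ge2j-1\ge1/(2\theta^2)$. Therefore
$$\|x^k\|\ge\frac1{3\sqrt{2k}}\ge\frac1{5\sqrt k}.$$
This happens in every stage. ∎

## References

[1] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming* **116** (2009) 5–16.

[2] H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis* **4** (1997) 27–67.

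[3] H. H. Bauschke and A. S. Lewis, Dykstra's algorithm with Bregman projections: a convergence proof, *Optimization* **48** (2000) 409–427.

[4] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in: *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics **37**, Springer-Verlag, 1986, 28–47.

[5] L. M. Bregman, Y. Censor, S. Reich and Y. Zepkowitz-Malachi, Finding the projection of a point onto the intersection of convex sets via projections onto half-spaces, *Journal of Approximation Theory* **124** (2003) 194–218.

[6] P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM Journal on Control and Optimization* **38** (2000) 538–565.

[7] F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case, *Numerical Functional Analysis and Optimization* **15** (1994) 537–565.

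[8] R. L. Dykstra, An algorithm for restricted least squares regression, *Journal of the American Statistical Association* **78** (1983) 837–842.

[9] S.-P. Han, A successive projection method, *Mathematical Programming* **40** (1988) 1–14.

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* **49** (1952) 263–265.

[11] A. N. Iusem and B. F. Svaiter, A row-action method for convex programming, *Mathematical Programming* **64** (1994) 149–171.

[12] Z.-Q. Luo and P. Tseng, On the convergence rate of dual ascent methods for linearly constrained convex minimization, *Mathematics of Operations Research* **18** (1993) 846–867.

[13] I. Necoara and O. Fercoq, Linear convergence of dual coordinate descent on non-polyhedral convex problems, arXiv:1911.06014.

[14] C. H. J. Pang, Linear and sublinear convergence rates for a subdifferentiable distributed deterministic asynchronous Dykstra's algorithm, arXiv:1807.00110.

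[15] C. H. J. Pang, Convergence rate of distributed Dykstra's algorithm with sets defined as level sets of convex functions, arXiv:1809.09512.

[16] J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[17] P. Pinto and N. Pischke, On Dykstra's algorithm with Bregman projections, Oberwolfach Preprint OWP 2024-04, 2024.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[19] X. Wang and T. K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026.
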